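# Learning When to Evict: Minimax Regret against Real Schedules in Caching with Delayed Hits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under delayed hits, the moment at which an item is evicted determines where its later fetch windows begin, and this *phase* can persist for the whole horizon. The shadow benchmarks of Jiang, Ma, Li and Wang fix one phase per item. We ask whether a learner can instead compete with the best real schedule that makes $M$ evictions, when both pay physical latency. Let $K$ be the capacity, $N$ the number of items, $Z$ the fetch latency and $T$ the horizon. We first show that a schedule with one eviction can be $\Omega(\sqrt Z)$ times cheaper than every shadow comparator with $o(T)$ switches. For caches that may evict at any time, we then prove that the minimax regret is

$$\Theta\Big(Z^{3/2}\sqrt{TM\log(2+Z/K)}\Big)$$

whenever $N,M\ge 2K$ and $T\ge CZM(1+Z/K)$, for an absolute constant $C$. The rate is independent of $N$, and the logarithm is the price of learning phases. The upper bound, with $K+M$ in place of $M$, holds for all parameters. Against shadow comparators with $B$ switches, the same algorithm improves the known $T^{2/3}B^{1/3}$ dependence to $\sqrt{TB}$, and it does so in physical latency.

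## 1 Introduction

When a fetch takes $Z$ time slots, further requests for the missing item queue behind it and wait for the remaining time. These are the delayed hits of Atre et al. [2]. The cost of a burst therefore depends on when the fetch began. A burst that triggers its own fetch is expensive, while one that arrives just before a fetch returns is cheap.

Most theory for this model concerns competitive ratios [3, 4, 5]. Jiang et al. [1] recently introduced regret benchmarks based on a *shadow* process, in which each item is fetched as though it had never been cached. For adversarial requests, they charge both learner and comparator shadow latency. They obtain static regret $O(Z^{3/2}\sqrt{KT\log N})$ and switching regret with leading term $O(Z^{4/3}T^{2/3}(BK\log N)^{1/3})$.

The shadow is exact for a cache that never changes. After an eviction, however, the real fetch windows may never line up with the shadow windows again. A switching shadow comparator thus need not describe any real cache, which suggests the following question:

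> *How well can an online policy compete with the true latency of the best schedule that makes $M$ evictions?*

There are three obstacles. First, the system need not forget its past, so copying the comparator's cache contents does not reproduce its latency. Second, changing an item's phase requires holding it in the cache, which displaces another item. Third, phases appear and merge as requests arrive, so they do not form a fixed set of experts.

We separate learning from implementation. The learner builds a plan in which items may jump between states, and a tracking rule realizes the plan at a cost of $O(Z^2)$ per jump. Our contributions are:

- **A physical benchmark.** One well-timed eviction can beat the switching shadow benchmark by a factor $\Omega(\sqrt Z)$. It also beats every policy that evicts only at fetch completions, as those of [1] do. We therefore allow evictions at any slot (Proposition 1).
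- **Learning phases.** Our algorithm, PA-OGD, has regret $O(Z^{3/2}\sqrt{T(K+M)\log(2+Z/K)})$. It uses no prefetching and no extra capacity (Theorem 1).
- **A matching lower bound.** For $M\ge2K$ and long horizons, every factor of this rate is necessary, including the logarithm of $Z/K$ (Theorem 2).

## 2 Delayed-Hit Caching Model

Each slot $t\in[T]$ carries a request $r_t\in[N]$ or, as in [3], is empty. An oblivious adversary fixes the sequence in advance.

**Physical dynamics.** When slot $t$ is served, each item is in one of the states $*,0,1,\dots,Z-1$. State $*$ means cached, and state $0$ means uncached with no pending fetch (*idle*). State $s\ge1$ means that a fetch will complete in $s$ slots. The latency and the uncontrolled transition of item $i$ are

$$
\ell_{t,i}(s)=\mathbf 1\{r_t=i\}\cdot\begin{cases}0,&s=*,\\ Z,&s=0,\\ s,&s\ge1,\end{cases}
\qquad
F_{t,i}(s)=\begin{cases}*,&s=*,\\ (Z-1)\mathbf 1\{r_t=i\},&s=0,\\ s-1,&s\ge1.\end{cases}
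$$

A *trajectory* of $i$ on an interval is a sequence of uncached states that follows $F_{t,i}$. Its *cost* is its total latency. The *shadow trajectory* starts in state $0$ at slot $1$.

**Schedules and regret.** A *schedule* starts with at most $K$ items cached and the others idle. Before slot $t$ is served, it may evict any cached items, which become idle. It may also admit the item whose fetch began at $t-Z$, or bypass it. At most $K$ items may be cached when a slot is served.

An online policy makes these choices at random, knowing only $r_1,\dots,r_{t-1}$. Write $L_T$ for total latency. We study

$$\mathrm{Reg}_T(\mathcal A;M)=\mathbb E[L_T(\mathcal A)]-\min\{L_T(V):V\text{ is a schedule with at most }M\text{ evictions}\}.$$

A *$B$-switching shadow comparator* [1] is a sequence of sets $S_t$ with $|S_t|\le K$ that changes at most $B$ times. It pays the latency of the shadow trajectory of $r_t$ whenever $r_t\notin S_t$.

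### 2.1 Why the Shadow Benchmark Is Insufficient

**Proposition 1.** *Let $K<m=\lfloor\sqrt Z\rfloor$. There is a request sequence on which:*

1. *a schedule with one eviction pays at most $\frac32T+O(Z^2)$;*
2. *every $B$-switching shadow comparator pays at least $\frac m2(T-Z(B+1))$;*
3. *every schedule that evicts only at fetch completions pays at least $\frac m4T-mZ$.*

The proof is in Appendix B. It builds on an example of Manohar and Williams [3], in which an extra hit raises the cost of one window, and makes that effect permanent.

**Remark 1 (Eviction times).** Part 3 applies even offline. For large $Z$, sublinear regret against our benchmark therefore requires evictions between completions. The gap between parts 1 and 2 also occurs when every eviction is a replacement, as in [1]; see Appendix B.

## 3 Learning Phases

### 3.1 Plans and Physical Tracking

A *plan* is any array of states $V_{t,i}$ with at most $K$ entries equal to $*$ in each slot. Its latency is $L_T(V)=\sum_{t,i}\ell_{t,i}(V_{t,i})$. A *jump* is a pair $(t,i)$ with $V_{t,i}\ne F_{t-1,i}(V_{t-1,i})$, where the right side is read as $0$ for $t=1$. Let $J(V)$ be the number of jumps.

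Both benchmarks consist of plans. A schedule with $M$ evictions has at most $K+2M$ jumps. A $B$-switching shadow comparator has at most $K+2KB$.

**Algorithm 1: Tracking a plan $V$.** Start with an empty cache. Before serving slot $t$:

1. Evict every cached item $i$ with $V_{t,i}=0$. Call a remaining cached item *waiting* if $V_{t,i}\ne*$.
2. If a fetch of an item $p$ completes and $V_{t,p}\neq0$, then:
   - if the cache has room, admit $p$;
   - if it is full and nothing is waiting, evict any item and admit $p$.
3. In every other case, bypass the completed item.

A waiting item is thus held until its planned fetch ends, and is then released in the planned phase.

### 3.2 PA-OGD

Phase-adaptive online gradient descent (PA-OGD) has one parameter $\lambda$, a positive integer multiple of $Z^2/K$. Set

$$H=\lambda K/Z,\qquad q=2+2\ln(2+64Z/K).$$

Divide time into *blocks* of $H$ slots. Note that $H$ is a multiple of $Z$.

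**Renting.** Each item has its own phase learner, and we omit the item index while describing it. The learner's options are the uncached states and a *rent* option $\diamond$, which asks to borrow cache space. We set $F_t(\diamond)=\diamond$ and $\ell_t(\diamond)=Z/K$ in every slot, so renting for a block costs $\lambda$.

**Active options.** Let $A_1=\{0,\diamond\}$, and let $A_{t+1}=F_t(A_t)$ within a block. To obtain $A_t$ at the first slot of a later block, run all $Z$ trajectories through the preceding block. Keep the current states of those that cost at most $4\lambda$, and add $\diamond$.

**Algorithm 2: Phase learner.** Maintain a nonnegative vector $y_t$ supported on $A_t$ with $\|y_t\|_q=1$. The current option $a_t$ has law $x_t\propto y_t^{q-1}$. Initially $y_1$ is the indicator of state $0$. After slot $t$:

1. For $a\in A_t$, set $y'_t(a)=\big(y_t(a)+(\nu_t-\ell_t(a))/\lambda\big)_+$, where $\nu_t\in[0,Z]$ is the least value giving $\|y_t'\|_q=1$.
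2. Let $G_t(a)=F_t(a)$ if $F_t(a)\in A_{t+1}$, and $G_t(a)=\diamond$ otherwise. Set $y_{t+1}(b)^q=\sum_{a:G_t(a)=b}y_t'(a)^q$.
3. Draw $a_{t+1}$ with law $x_{t+1}$, maximally coupled with $F_t(a_t)$.

The value $\nu_t$ exists by continuity, because the norm is at most $1$ at $\nu_t=0$ and at least $1$ at $\nu_t=Z$. It serves as the gain from caching the item.

**Algorithm 3: PA-OGD.** Draw a uniformly random priority order on $[N]$, and set $c_1=0\in\mathbb R^N$. In slot $t$:

1. Round $c_t$ to a set $Y_t$ of at most $K$ items, using Lemma 4.
2. Let $D_t=Y_t\cup\{i:a_{t,i}=\diamond\}$. Let $X_t$ be the $\min\{K,|D_t|\}$ items of highest priority in $D_t$.
3. Let $\widehat V_{t,i}$ be $*$ on $X_t$, the shadow state on $D_t\setminus X_t$, and $a_{t,i}$ elsewhere. Serve the slot using Algorithm 1 on $\widehat V$.
4. Update the phase learners. Let $c_{t+1}$ be the Euclidean projection of $c_t+\boldsymbol\nu_t/\lambda$ onto $\mathcal K=\{c\in[0,1]^N:\|c\|_1\le K\}$, where $\boldsymbol\nu_t=(\nu_{t,i})_i$.

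The priority order, the rounding and the phase learners use independent randomness.

### 3.3 Regret Guarantees

**Theorem 1 (Regret of PA-OGD).** *For every request sequence and every plan $V$,*

$$\mathbb E[L_T(\text{PA-OGD})]\le L_T(V)+5\lambda J(V)+300\,qZ^3T/\lambda. \tag{1}$$

*With $\lambda$ tuned to $T$ and $M$,*

$$\mathrm{Reg}_T(\text{PA-OGD};M)=O\Big(Z^{3/2}\sqrt{T(K+M)\log(2+Z/K)}\Big).$$

*With $\lambda$ tuned to $T$ and $B$, the expected physical latency exceeds the loss of the best $B$-switching shadow comparator by at most $O\big(Z^{3/2}\sqrt{TK(B+1)\log(2+Z/K)}\big)$.*

The proof is in Appendix C.

**Remark 2 (Why $Z/K$ appears).** If $m\ge2$ trajectories of an item remain distinct, their average cost is $\Omega(m)$ per slot. Renting costs $Z/K$ per slot. Hence only $O(1+Z/K)$ phases can be worth following at once, although up to $Z$ may exist.

## 4 The Price of Learning Phases

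**Theorem 2 (Lower bound).** *There is an absolute constant $C$ such that, if $N,M\ge2K$ and $T\ge CZM$, every online policy $\mathcal A$ has a request sequence with*

$$\mathrm{Reg}_T(\mathcal A;M)=\Omega\left(Z^{3/2}\sqrt{TM\log\Big(2+\min\Big\{\frac ZK,\frac T{ZM}\Big\}\Big)}\right).$$

*Hence, for $T\ge CZM(1+Z/K)$, the minimax regret is $\Theta\big(Z^{3/2}\sqrt{TM\log(2+Z/K)}\big)$.*

The proof is in Appendix D. The adversary gives an item many phases of equal expected cost and arranges them in two groups about half a window apart. Random bursts make one group cheaper. The adversary then splits that group and repeats. By timing a single eviction, an offline schedule follows the phase that wins every round.

The main difficulty is that the learner has unlimited evictions and can react to a burst in progress. We show that these reactions never pay for the cache space they use.

**Remark 3 (Classical caching).** For $Z=1$, the rate is $\Theta(\sqrt{TM})$. For $Z=O(K)$, delayed hits multiply it by $\Theta(Z^{3/2})$. Phases contribute a further unbounded factor exactly when $Z/K\to\infty$.

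## 5 Conclusion

With delayed hits, an eviction selects a lasting phase as well as a victim, and an online cache can learn both choices. Choosing among $N$ items costs no logarithm. Choosing the phase costs a factor $\sqrt{\log(2+Z/K)}$, and this factor is unavoidable.

## A Related Work

**Caching with delayed hits.** The optimal deterministic competitive ratio is $\Theta(KZ)$ [3, 4]. The closest work is [1], from which we take the latency model and the shadow comparators. Its adversarial lower bound is $\Omega(Z\sqrt T)$, for static shadow regret with $K=\Theta(Z\sqrt T)$. We know of no earlier regret bound against the physical latency of schedules with an eviction budget.

**Regret-based caching.** Gradient methods for caching originate in [6], and [8] studies their integral versions. Daniely and Mansour [9] prove interval regret bounds for classical paging. Our cache layer uses Zinkevich's analysis [10] and the rounding method of Blum, Burch and Kalai [11]. Appendix D.1 adapts the pairing argument of [7].

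**Learning with state.** Our benchmark is a form of policy regret [12]. Emek et al. [13] reduce stateful learning to experts with switching costs whenever a target policy can be "chased". Lemma 1 supplies a guarantee of this kind for delayed hits. Treating every schedule as an expert would introduce a logarithm of $NT$, and the tracking bounds for growing expert sets in [16] also contain $\log T$.

Algorithm 2 avoids these logarithms. It combines polynomial potentials [14] and truncation at zero [15] with merging, pruning and renting. The successive halving in our lower bound follows the mistake-tree argument of [17]. The work here lies in realizing such a tree with fetch windows.

## B Proof of Proposition 1

In every period of $Z$ slots, request items $1,\dots,K+1$ in consecutive runs of length $m$, and leave any remaining slots empty.

A fetch begun at the first request of a run (its *head*) costs $mZ-\binom m2\ge mZ/2$. A fetch begun at the last request of a run covers the first $m-1$ requests of the item's next run. It costs $Z+\binom m2\le3Z/2$. If the item stays uncached, either pattern repeats forever.

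For part 1, start with $\{1,\dots,K\}$. Evict item $1$ just before slot $m$, and admit $K+1$ when its first fetch completes.

For part 2, all shadow fetches begin at heads. In each complete period without a switch, the comparator pays for at least one whole run.

For part 3, every fetch begins at a head, by induction. Indeed, if all earlier fetches did, then all completions and evictions so far occurred at heads. No run is in progress at such a slot, so the next request for an item that becomes idle is a head.

At any slot $t$, one of the $K+1$ items is uncached. Hence, away from the end of the horizon, a fetch begins in $(t-Z,t+Z)$. At least $T/(2Z)-2$ whole runs are therefore paid for. ∎

For Remark 1, prepend a period whose only request is for an extra item, at slot $m$. That item can replace item $1$ at the required moment and later be replaced by $K+1$. Parts 1 and 2 then hold with two replacements, up to additive terms $O(Z^2)$.

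## C Learning Phases

### C.1 Tracking

**Lemma 1.** *The latency of Algorithm 1 is at most $L_T(V)+9Z^2J(V)$.*

*Proof.* Write $J=J(V)$. If $J=0$, the physical and planned states always agree, so assume $J\ge1$.

Call an item *stray* if it is physically uncached and its physical and planned states differ. Give a stray item weight $1$ if its planned state is $*$, and weight $2$ otherwise. All other items have weight $0$. Between served slots, first advance both states by $F$, then apply the plan's jumps, and then run Algorithm 1.

Advancing by $F$ increases no weight, and neither does step 1. A jump adds at most $2$. An item admitted in step 2 was stray. If its admission causes an eviction, all $K$ cached items had planned state $*$. The admitted item therefore had weight $2$, and the victim receives weight $1$.

Call it a *repair* when an item ceases to be stray. Each repair lowers the total weight by at least $1$. So there are at most $2J$ repairs, and in particular at most $2J$ admissions.

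An item waiting at slot $t'$ had a jump or an admission in $(t'-Z,t']$. Otherwise its planned state would have reached $0$, and step 1 would have evicted it.

Physical latency can exceed planned latency at $t$ only if $r_t$ is stray. In that case its physical fetch completes at some $t'\in(t,t+Z]$. Either $t'>T$, or the item is repaired by $t'$, or it is bypassed at $t'$ while another item waits.

Thus $t$ lies in the last $Z$ slots, in the $Z$ slots before a repair, or in the $2Z$ slots around a jump or admission. There are at most $Z+2JZ+6JZ\le9JZ$ such slots, and each costs at most $Z$. ∎

### C.2 Few Phases Are Cheap

**Lemma 2.** *For every item and slot, $|A_t|\le2+64Z/K$.*

*Proof.* The set cannot grow within a block. Take $m$ trajectories that each cost at most $4\lambda$ on a block and are in distinct states just after it. Since $F$ is deterministic, their states are distinct throughout the block.

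Split the block into intervals $[t-Z,t)$. At slot $t$, at least $m-1$ of the trajectories have pending fetches, begun at distinct slots of this interval. One half of the interval contains $k\ge(m-1)/2$ of these starts.

For any starts $a\le b$ in that half, the trajectory that started at $a$ pays $Z-(b-a)\ge Z/2$ for the request at $b$. The total cost on the interval is therefore at least

$$\frac Z2\cdot\frac{k(k+1)}2\ge\frac{Z(m^2-1)}{16}.$$

Summing over the block gives $4\lambda m\ge Hm(m-1)/16$, so $m\le1+64Z/K$. The rent option adds one. ∎

### C.3 The Phase Learner

**Lemma 3.** *Fix an item with $T_i$ requests.*

*(a) For every trajectory $\tau$ on an interval $I$, we have $\sum_{t\in I}\nu_t\le\mathrm{cost}(\tau)+4\lambda$. The term $4\lambda$ can be dropped if $\tau$ starts in state $0$ at slot $1$. In particular, $\sum_t\nu_t\le ZT_i$.*

*(b) There are numbers $\mu_t\ge0$ with $\sum_t\mu_t\le6qZT_i/\lambda$ such that*

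$$\langle x_t,\ell_t\rangle\le\nu_t+Z\mu_t,\qquad\Pr[a_{t+1}\ne F_t(a_t)]\le\mu_t.$$

*Proof of (a).* Suppose options $b_t\in A_t$ follow $F$ on $[u,v]$. Then $y'_t(b_t)\ge y_t(b_t)+(\nu_t-\ell_t(b_t))/\lambda$. Also $y_{t+1}(b_{t+1})\ge y'_t(b_t)$ for $t<v$. Since $y'_v(b_v)\le1$,

$$\sum_{t=u}^v\big(\nu_t-\ell_t(b_t)\big)\le\lambda\big(1-y_u(b_u)\big).\tag{2}$$

Let $\epsilon=0$ if $\tau$ starts in state $0$ at slot $1$, and $\epsilon=1$ otherwise. Cut $I$ into pieces at block boundaries. Call a piece *heavy* if $\tau$ costs more than $4\lambda$ on it, and let $h$ be the number of heavy pieces.

Mark every heavy piece and its successor. If $\epsilon=1$, also mark the first two pieces. An unmarked piece either follows a whole block on which $\tau$ costs at most $4\lambda$, or starts in state $0$ at slot $1$. In both cases $\tau$ is active throughout the piece.

Follow $\diamond$ on marked pieces and $\tau$ on the others. Compared with $\tau$, this saves at least $4\lambda h$ in latency and adds at most $2\lambda(h+\epsilon)$ in rent.

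The marked pieces form at most $h+\epsilon$ maximal runs. Applying (2) to each of these, and to the unmarked run after it, adds at most $2\lambda(h+\epsilon)$. An initial unmarked run adds nothing, because $y_1(0)=1$. The total is at most $\mathrm{cost}(\tau)+4\lambda\epsilon$.

*Proof of (b).* Let $z_t=y_t^{q-1}$ and $z_t'=(y'_t)^{q-1}$, and let $x'_t$ be $z'_t$ normalized. Both $z_t$ and $z'_t$ have $\ell_1$ norm at least $1$. For two such vectors, the total variation distance between their normalizations is at most their $\ell_1$ distance.

The map $s\mapsto s^{1-1/q}$ is subadditive. Hence $z_{t+1}$ is coordinatewise at most the pushforward of $z'_t$ under $G_t$, and their $\ell_1$ distance is $\|z'_t\|_1-\|z_{t+1}\|_1$. Define

$$\mu_t=\|z'_t-z_t\|_1+\big(\|z'_t\|_1-\|z_{t+1}\|_1\big)+\mathbf 1\{G_t\ne F_t\text{ on }A_t\}.$$

By the triangle inequality, $\mu_t$ bounds the total variation distance between the law of $F_t(a_t)$ and $x_{t+1}$. This proves the bound on the switching probability.

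Apply convexity of $s\mapsto(s_+)^q$ at the untruncated updated values, and sum over $A_t$:

$$1=\sum_ay_t(a)^q\ge1+\frac q\lambda\sum_az'_t(a)\big(\ell_t(a)-\nu_t\big).$$

Thus $\langle x'_t,\ell_t\rangle\le\nu_t$, and so $\langle x_t,\ell_t\rangle\le\nu_t+Z\mu_t$.

It remains to bound $\sum_t\mu_t$. No coordinate of $y_t$ rises by more than $\nu_t/\lambda$ in step 1. Convexity, Hölder's inequality and Lemma 2 give

$$\Delta_t:=\sum_a\big(z'_t(a)-z_t(a)\big)_+\le\frac{q\nu_t}\lambda\sum_{a\in A_t}y'_t(a)^{q-2}\le\frac{q\nu_t}{\lambda}|A_t|^{2/q}\le\frac{eq\nu_t}\lambda.$$

The first two terms of $\mu_t$ add up to $2\Delta_t+\|z_t\|_1-\|z_{t+1}\|_1$. Since $\|z_1\|_1=1\le\|z_{T+1}\|_1$, their sum over $t$ is at most $2eqZT_i/\lambda$ by (a).

The indicator is nonzero only at the end of a block on which some trajectory costs more than $4\lambda$. Such a block contains more than $4\lambda/Z$ requests for the item, so there are at most $ZT_i/(4\lambda)$ of them. Finally, $2eq+\frac14\le6q$. ∎

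### C.4 Rounding

We include the standard argument [11] for completeness.

**Lemma 4.** *Given $c_t\in\mathcal K$ online, one can sample sets $Y_t$ online such that $|Y_t|\le K$, $\Pr[i\in Y_t]=c_{t,i}$, and $\mathbb E|Y_{t+1}\triangle Y_t|\le4\|c_{t+1}-c_t\|_1$.*

*Proof.* Add $K$ dummy coordinates, each equal to $1-\|c_t\|_1/K$, and maintain a distribution on $K$-element sets with these marginals. An update decomposes into transfers between pairs of coordinates, of total mass at most $\|c_{t+1}-c_t\|_1$.

To transfer mass $\varepsilon$ from $j$ to $i$, delete $j$ on an event of probability $\varepsilon$ where it is present. Add $i$ on an event of probability $\varepsilon$ where it is absent. Sets of sizes $K+1$ and $K-1$ now have equal probability, at most $\varepsilon$. Pair them, and move to the smaller set an element that only the larger one contains. This preserves the new marginals, and the expected number of changes is at most $4\varepsilon$. ∎

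### C.5 Proof of Theorem 1

Once the requests are fixed, $c_t$, $x_{t,i}$, $\nu_{t,i}$ and $\mu_{t,i}$ are deterministic. Lemma 3 gives

$$\sum_{t,i}\nu_{t,i}\le ZT,\qquad\sum_{t,i}\mu_{t,i}\le6qZT/\lambda.$$

**Step 1: The fractional cache.** Let $u_t$ be the indicator vector of $\{i:V_{t,i}=*\}$, with $u_0=0$. Optimality of the projection gives

$$\langle\boldsymbol\nu_t,u_t-c_{t+1}\rangle\le\tfrac\lambda2\big(\|u_t-c_t\|_2^2-\|u_t-c_{t+1}\|_2^2\big).$$

Flipping a coordinate of $u_t$ requires a jump and changes a squared distance by at most $1$. The right sides therefore sum to at most $\lambda J(V)/2$.

The projection subtracts a common nonnegative number and clips to $[0,1]$. So coordinate $i$ rises by at most $\nu_{t,i}/\lambda$. Since $c_1=0$ and $\nu_{t,i}\le Z$,

$$\sum_t\|c_{t+1}-c_t\|_1\le2ZT/\lambda,\qquad\sum_t\langle\boldsymbol\nu_t,c_{t+1}-c_t\rangle\le Z^2T/\lambda.\tag{3}$$

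Split the uncached entries of $V$ into maximal trajectories. Each begins with a jump, or in state $0$ at slot $1$. Lemma 3(a) gives $\sum_t\langle\boldsymbol\nu_t,\mathbf 1-u_t\rangle\le L_T(V)+4\lambda J(V)$. Hence

$$\sum_t\langle\boldsymbol\nu_t,\mathbf 1-c_t\rangle\le L_T(V)+5\lambda J(V)+Z^2T/\lambda.\tag{4}$$

**Step 2: Latency of the learner's plan.** Condition on $Y_t$ and $D_t$. A given member of $D_t$ is left out of $X_t$ with probability $(|D_t|-K)_+/|D_t|\le|D_t\setminus Y_t|/K$. There is at most one request in the slot, so the expected latency on $D_t\setminus X_t$ is at most

$$\frac ZK\sum_i(1-c_{t,i})\,x_{t,i}(\diamond).$$

This equals the expected rent of the items outside $Y_t$. Adding the latency of the items outside $D_t$ and using Lemma 3(b),

$$\mathbb E L_T(\widehat V)\le\sum_{t,i}(1-c_{t,i})\langle x_{t,i},\ell_{t,i}\rangle\le\sum_t\langle\boldsymbol\nu_t,\mathbf 1-c_t\rangle+6qZ^2T/\lambda.\tag{5}$$

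**Step 3: Jumps.** Call it a *change* when an item enters or leaves $Y_t$, or when $a_{t+1,i}\ne F_{t,i}(a_{t,i})$. An item can jump in $\widehat V$ only if it has a change, or enters or leaves $X_t$. Each change alters $D_t$ by at most one element, and hence $X_t$ by at most two. Lemmas 3 and 4 and (3) give

$$\mathbb E J(\widehat V)\le3(8+6q)ZT/\lambda.\tag{6}$$

**Step 4: Physical latency and tuning.** Combine Lemma 1 with (4)–(6). The terms in $1/\lambda$ total at most $(217+168q)Z^3T/\lambda$. Since $q\ge2$, this proves (1).

Let $J$ be $K+2M$ or $K+2KB$, as appropriate. If $T<ZJ$, the regret is trivially at most $ZT\le Z^{3/2}\sqrt{TJ}$. Otherwise $\sqrt{qZ^3T/J}\ge Z^2$, so rounding this number up to a multiple of $Z^2/K$ at most doubles it. Taking the result as $\lambda$ gives regret $O(\sqrt{qZ^3TJ})$. ∎

## D Proof of Theorem 2

Put $\theta=T/(ZM)\ge C$. We construct random request sequences that do not depend on the policy, and bound the expected regret from below. Slots left over at the end are empty.

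We use one probability fact. Let $X$ be a sum of independent symmetric variables in $\{-1,0,1\}$, with total variance $\sigma^2\ge1$. Then $\mathbb EX^4\le\sigma^2+3\sigma^4\le4\sigma^4$, so Hölder's inequality gives

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sigma/2.\tag{7}$$

### D.1 The Bound without the Logarithm

A *round* consists of $Z$ requests for one uniformly random item of $[2K]$, followed by $Z$ empty slots. No fetch is pending when a round begins. Every online policy therefore pays at least $C_B/2$ per round in expectation, where $C_B=Z(Z+1)/2$.

Use $\lfloor M/K\rfloor$ epochs of $n=\lfloor K\theta/2\rfloor$ rounds, and divide the items into $K$ pairs. In each epoch, the comparator empties its cache and then admits the more frequent item of each pair when its first fetch completes. By (7), its expected cost per epoch is at most

$$C_B\Big(\frac n2-\frac K4\sqrt{n/K}+K\Big).$$

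For large $C$, the regret is $\Omega(MZ^2\sqrt\theta)=\Omega(Z^{3/2}\sqrt{TM})$.

This proves the theorem when $\min\{Z/K,\theta\}$ is at most any fixed constant. We now assume that this minimum is large, and in particular that $Z\ge2^{14}K$.

### D.2 The Logarithmic Factor

**Step 1: Frames.** Let $c=128K$. Choose an even integer $P$ such that $g:=2P-Z\in[c/2,c/2+3]$. Set

$$m=\lfloor P/(4c)\rfloor,\qquad b=\lceil P/8\rceil,\qquad\pi=(P/c-m)/b.$$

Then $Z/2\le P\le2Z/3$, $mc\ge P/8$, and $3/c\le\pi\le8/c$.

There are $K$ *background* items and $K$ *probe* items. Time is divided into *frames* of $P$ slots, with offsets $0,\dots,P-1$. Throughout the construction, the even offsets request the background items in one continuing round robin. Each background item is thus requested every $2K$ slots.

Let $o_i=2b+2c+2i-1$ for $i\in[K]$. In a *regular* frame, the odd offsets are used as follows:

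- Probe $i$ is requested at $o_i+kc$ for $0\le k<m$. We call this request its *tick of index $k$*.
- At most one probe *bursts*. Each does so with probability $\pi$, independently across frames. A burst of probe $i$ consists of requests at $o_i-3c/4-2j$ for $0\le j<b$.

These offsets lie within the frame and do not collide, and the burst precedes all ticks. We will use the following spacing property:

$$\text{no other request for a probe lies within distance }g\text{ of one of its ticks.}\tag{8}$$

**Step 2: No fetch is cheap in expectation.** Consider a probe fetch begun in a regular frame that is followed by two more regular frames. Condition on everything observed through its starting slot. The bursts of the next two frames are independent of this information.

Suppose first that it begins at slot $t$, at a tick of index $k$. It completes at $t+2P-g$. By (8), it covers exactly the probe's requests in $[t,t+2P)$. These are $2m$ ticks and any bursts in the next two frames, so their expected number is $2m+2b\pi=2P/c$. Let $f_k$ be their expected total latency.

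Moving the start from index $k$ to $k+1$ adds $c$ to the latency of every request covered by both fetches. It also replaces one tick of latency $Z$ by one of latency $Z+c-2P$. Therefore

$$f_{k+1}-f_k=c\cdot\frac{2P}c-2P=0.$$

Write $f$ for the common value. Since $f\le2PZ/c$,

$$f/(2m)\le8Z,\qquad Kf=O(Z^2).\tag{9}$$

Suppose instead that the fetch begins at burst request $j$, which is $\delta=3c/4+2j$ slots before the tick of index $0$. Compared with a fetch begun at that tick, each request contributes at most $\delta$ less. This remains true for requests that are no longer covered.

In addition, the fetch pays $Z$ for its first request, and at least $Z-2b\ge Z/2$ for each of the remaining $j$ requests of its burst. Its expected cost is at least

$$f-\frac{2P}c\Big(\frac{3c}4+2j\Big)+Z+\frac{jZ}2\ \ge\ f.$$

In both cases, the fetch has conditional expected cost at least $f$ and covers at most $2m$ ticks of its probe.

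**Step 3: Stages and candidate phases.** Fix an integer $d\ge1$ with $w:=2^d\le m$, and a large even integer $n$. Both are chosen in Step 6. A *stage* has $n$ regular frames, numbered $0,\dots,n-1$, followed by $w+2$ *routing* frames without bursts. An *epoch* has $d$ stages. We use $\lfloor M/(2K)\rfloor$ epochs, for a total of $S=d\lfloor M/(2K)\rfloor$ stages.

Fix a probe. Its *candidate* $k$ is a trajectory that begins fetches only at ticks of index $k$. By (8), during regular frames it does so in every second frame. Its *parity* is the parity of those frames. At the start of an epoch, candidates $0,\dots,w-1$ are *live*. The lower half have even parity and the upper half odd.

In each stage, let $N_0$ and $N_1$ count the probe's bursts in even and odd regular frames. The *winning parity* $e$ is the one with more bursts, with ties broken by a fair coin. Only the half with parity $e$ stays live.

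If this half has $2v\ge2$ members, the routing frames move its upper $v$ members to the other parity. For $j=1,\dots,v$:

- frame $n+e+2j-2$ contains the probe's ticks at exactly the live indices other than the highest $j$;
- frame $n+e+2j-1$ contains its ticks at exactly the highest $j$ live indices.

All other routing frames contain all $m$ of its ticks.

In the first of these two frames, the $j$th highest candidate completes its fetch after all the probe's remaining ticks. Its next request is the first tick of the following frame, which has its own index. It therefore changes parity. Every other live candidate finds its own tick $g$ slots after completing.

Thus the next stage again begins with the lower and upper halves of the live candidates on opposite parities. After $d$ stages, one candidate survives, and it had the winning parity in every stage of the epoch.

**Step 4: Cost of an online policy.** Sum over all stages and probes. Let $U$ be the number of cache hits on ticks in frames $2,\dots,n-3$. Let $Q$ be the number of probe fetches begun in frames $0,\dots,n-3$.

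Each of these ticks is either a hit or covered by one of these fetches, so $2mQ\ge SKm(n-4)-U$. By Step 2 and (9), the expected probe latency is at least

$$f\,\mathbb EQ\ge SKf(n-4)/2-8Z\,\mathbb EU.\tag{10}$$

Consider one of the $U$ hits, at slot $t$. A fetch of that probe completing in $(t-g,t]$ would have begun in $(t-2P,t-2P+g]$. This is impossible by (8), because $t-2P$ is a tick of the same probe. Hence the probe was cached throughout $(t-g,t]$. For each probe, these intervals are disjoint.

Whenever $j$ probes are cached, at least $j$ background items are not. So there are at least $gU$ pairs consisting of a background item and a regular slot in which it is uncached.

Assign each pair to the item's pending fetch or, if it is idle, to its next fetch, which begins within $2K$ slots. A fetch receives at most $Z+2K\le2Z$ pairs. It ends before the stage does, and it costs

$$\sum_{j\ge0}(Z-2Kj)_+\ge\frac{Z^2}{4K}.$$

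The background latency is therefore at least $gUZ/(8K)\ge8ZU$. Adding (10) and using (9),

$$\mathbb E L_T(\mathcal A)\ge SKfn/2-O(SZ^2).\tag{11}$$

**Step 5: Cost of the comparator.** The comparator normally caches the background items. At the start of each epoch, it does the following:

1. It admits each probe at its next completion, evicting a background item.
2. Once all probes are cached, it evicts each just before its eventual surviving candidate next begins a fetch.
3. Once all probes are out, it readmits the background items at their next completions.

This takes fewer than ten frames and uses $2K$ evictions, so the total is at most $M$. Each probe then follows its surviving candidate for the rest of the epoch.

Charge $Z$ for each slot in the routing frames and the first ten frames of every stage. This totals $O(SwZ^2)$. We bound the remaining latency by the cost of each probe's periodic pattern over all $n$ regular frames.

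For a candidate of index $k$, let $\alpha_k$ be the latency of the ticks in two consecutive regular frames. Let $\beta_k$ be the latency of a burst in a frame of the candidate's own parity. A burst in a frame of the other parity arrives $P$ slots earlier relative to the completion, so it costs $\beta_k+bP$. Hence $f=\alpha_k+\pi(2\beta_k+bP)$.

On the winning parity, the periodic cost of a stage is

$$\frac n2\alpha_k+(N_0+N_1)\Big(\beta_k+\frac{bP}2\Big)-\frac{bP}2|N_0-N_1|.$$

The surviving index $k$ is a function of this probe's winning parities. By symmetry between even and odd frames, each winning parity is independent of its stage's total $N_0+N_1$. Bursts and tie-breaking coins in different stages are independent. So $k$ is independent of $N_0+N_1$, and the expectation of the display is

$$\frac{nf}2-\frac{bP}2\,\mathbb E|N_0-N_1|.$$

Pair consecutive frames and apply (7) with $\sigma^2=n\pi(1-\pi)=\Theta(n/K)$. Since $bP=\Theta(Z^2)$, summing over probes and stages and comparing with (11) gives expected regret at least

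$$SZ^2\big(\kappa_1\sqrt{nK}-\kappa_2w\big).\tag{12}$$

Here $\kappa_1,\kappa_2>0$ are absolute constants, and we require $n/K$ to exceed an absolute constant.

**Step 6: Parameters.** Take a large absolute constant $C_1$. Let $d$ be the largest integer with $2^d\le m$ and $C_18^d\le\theta$. Since $m\ge Z/(2048K)$ and $\min\{Z/K,\theta\}$ is large, we have $d\ge1$ and $d=\Omega(\log\min\{Z/K,\theta\})$.

Set $n=2\lfloor K\theta/(2d)\rfloor$. Then

$$n\ge\frac{K\theta}{2d}\ge\frac{C_1Kw^2}2,\qquad n+w+2\le\frac{2K\theta}d\le\frac T{SP}.$$

So the construction fits in $T$ slots, and the first term of (12) dominates when $C_1$ is large. As $S\ge dM/(4K)$, the expected regret is

$$\Omega\big(MZ^2\sqrt{\theta d}\big)=\Omega\big(Z^{3/2}\sqrt{TMd}\big).$$

Some fixed request sequence attains at least this average. The minimax statement follows by combining the bound with Theorem 1. ∎

**Empty slots.** If $N\ge2K+T$, each empty slot can be filled with a request for a new item that never recurs. The comparator pays $Z$ for each such request. The policy does too, except for at most $K$ items in its initial cache. The lower bound drops by at most $KZ$, so it also holds when every slot carries a request.

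## E Limitations and Scope

**Model.** PA-OGD uses evictions between fetch completions, which the algorithms of [1] do not. Proposition 1 shows that our benchmark requires this freedom in general. Our guarantee against shadow comparators also uses it. Items have unit size and a common latency, and the adversary is oblivious.

**Range of tightness.** The upper bound holds for all parameters, with $T$ and $M$ known for tuning. We do not determine the exact rate for $M<2K$. For $CZM\le T<CZM(1+Z/K)$, the two bounds differ only in the argument of the logarithm.

**Computation.** Lemma 4 maintains a distribution over cache sets explicitly. We have not optimized the running time or evaluated the algorithm experimentally.
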